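\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\opt}{\mathit{OPT}}

\begin{document}

\title{On the Approximability of $t$-Closeness\\ and Other Convex Privacy Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table of personal records is usually anonymized by splitting it into groups and suppressing the entries on which a group disagrees. The $t$-closeness principle asks that the sensitive values in each group be distributed almost as in the whole table. Liang and Yuan proved that minimizing the number of suppressed entries under this principle is NP-hard, and asked for approximation algorithms with provable guarantees.

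For numerical sensitive attributes, we give a fully polynomial algorithm that returns a $(t+\epsilon)$-closeness partition whose cost is $O(1/\epsilon^2)$ times the optimum for $t$. The ratio does not depend on the number of rows, columns or sensitive values. Without any relaxation of privacy, it yields a polylogarithmic ratio on every table for all but a small fraction of the thresholds. Under a planted dense subgraph hypothesis, the relaxation cannot be avoided in the worst case, and the dependence on $1/\epsilon$ must be polynomial.

We then determine which privacy principles need no relaxation. Under the planted clique hypothesis, a fixed convex principle admits a constant-factor approximation if and only if its set of allowed distributions is a polytope. In particular, the distinct, entropy and recursive forms of $l$-diversity admit none.
\end{abstract}

\section{Introduction}

Hospitals, census bureaus and employers publish tables in which each row describes one person. Such a table has a \emph{sensitive attribute}, which should not be linked to any individual. It also has \emph{quasi-identifiers}, which an attacker may already know. In Table~\ref{tab:1}, anyone who knows a person's district and occupation can read off that person's salary, although the table contains no names.

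\begin{table}[h]
\centering
\begin{tabular}{|c||c|c||c|}
\hline
& District & Occupation & Salary\\
\hline
1 & North & Clerk & 30\\
2 & North & Nurse & 20\\
3 & North & Driver & 10\\
4 & South & Clerk & 40\\
5 & South & Nurse & 50\\
6 & South & Driver & 60\\
\hline
\end{tabular}
\qquad
\begin{tabular}{|c||c|c||c|}
\hline
& District & Occupation & Salary\\
\hline
1 & $\star$ & Clerk & 30\\
4 & $\star$ & Clerk & 40\\
\hline
2 & $\star$ & Nurse & 20\\
5 & $\star$ & Nurse & 50\\
\hline
3 & $\star$ & Driver & 10\\
6 & $\star$ & Driver & 60\\
\hline
\end{tabular}
\caption{A table and a $0.2$-closeness partition of it.}\label{tab:1}
\end{table}

The standard defence is to partition the rows into groups and replace a quasi-identifier by `$\star$' wherever a group disagrees on it. A \emph{privacy principle} says which groups are acceptable. The $k$-anonymity principle \cite{samarati,sweeney} accepts every group of at least $k$ rows. The several forms of $l$-diversity \cite{ldiv} ask for variety among the sensitive values of a group.

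Neither principle notices that different values may be similar. Grouping Table~\ref{tab:1} by district gives three distinct salaries per group, but it reveals that everyone in the North earns little. For this reason Li, Li and Venkatasubramanian \cite{tclose} proposed \emph{$t$-closeness}. It requires the Earth-Mover Distance between the sensitive values of a group and those of the whole table to be at most $t$. Numerical attributes such as salary were a main motivation for this definition.

\subsection{Theoretical Models of Anonymization}

We use the model of Meyerson and Williams \cite{mw}, in which the cost of a partition is the number of suppressed entries. Throughout, $n$ is the number of rows and $m$ is the number of quasi-identifiers.

Liang and Yuan \cite{ly} began the study of $t$-closeness in this model. They proved NP-hardness for every constant $t\in[0,1)$ and gave exact and fixed-parameter algorithms. Their main open problem was to find polynomial-time approximation algorithms with provable guarantees. They conjectured that the best ratio may depend on $n$, and suggested $O(\log n)$ as a possibility.

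There is a more general question behind theirs. For fixed $k$, the $k$-anonymity problem has a constant-factor approximation \cite{mw,aggarwal}. Which of the stronger principles share this property? All the principles above are \emph{convex}: they set a minimum group size and require the distribution of sensitive values in a group to lie in a convex set. We therefore ask the question for all convex principles.

\subsection{Our Contributions}

Our first result is an approximation algorithm for $t$-closeness (Theorem~\ref{thm:main}). Given a table with a numerical sensitive attribute, a threshold $t$ and any $\epsilon>0$, it finds a $(t+\epsilon)$-closeness partition of cost $O(1/\epsilon^2)$ times that of the best $t$-closeness partition. It solves one linear program and two minimum-cost flow problems, and it can enforce $k$-anonymity at the same time. For an arbitrary metric on the sensitive values the ratio is $O(K^2/\epsilon^2)$, where $K$ is the number of values, or just the size of an $(\epsilon/5)$-net.

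The algorithm can also be run so that it never violates $t$-closeness. On every table with a numerical attribute, its ratio is then $O(\log^2(nm))$ for all thresholds outside a set of measure $0.01$ (Corollary~\ref{cor:most}). So the ratio suggested by Liang and Yuan is nearly attained for most thresholds.

We show that these qualifications are needed (Theorem~\ref{thm:hard}). Under a planted dense subgraph hypothesis, for every fixed rational $t\in[0,1)$, the problem has no $n^c$-approximation, where $c>0$ is an absolute constant. This holds even if all attributes are binary and a slack of $\epsilon=1/n$ is allowed. With many sensitive values it holds even for constant slack. Hence the ratio must grow polynomially in both $1/\epsilon$ and $K$, and our algorithm is optimal up to the exponent.

Finally, we answer the general question (Corollary~\ref{cor:dichotomy}). Under the planted clique hypothesis:
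\begin{quote}
\emph{A fixed convex principle admits a constant-factor approximation if and only if its set of allowed distributions is a polytope.}
\end{quote}
The algorithmic direction is unconditional. Under the planted dense subgraph hypothesis there is no intermediate behaviour: every principle that is not polyhedral is hard within $n^c$.

For example, Liang and Yuan solved 2-diversity in polynomial time, in the form that no value fills more than half of a group. The similar-looking requirement that each group contain two different values is not polyhedral, and so it is hard within a polynomial factor.

All our lower bounds rest on the two average-case hypotheses stated in Section~\ref{sec:hard}. We do not derive them from $\mathrm{P}\neq\mathrm{NP}$.

\subsection{Related Work}

For $k$-anonymity, Aggarwal et al.\ \cite{aggarwal} obtained ratio $O(k)$ by building a light forest and cutting it into small pieces. We use their forest and their way of bounding cost by tree weight. Park and Shim \cite{park} obtained $O(\log k)$ for constant $k$. For the frequency form of $l$-diversity, Xiao et al.\ \cite{xiao} gave an $(lm)$-approximation. Dondi et al.\ \cite{dondi} proved an $\Omega(\log l)$ lower bound and gave an $m$-approximation for a constant number of sensitive values. Blocki and Williams \cite{bw} proved NP-hardness of further diversity problems. Algorithms designed for $t$-closeness \cite{tclose,sabre,soria} guarantee privacy but have no approximation ratio. The last of these uses the fact that a small group with one row from each quantile is close to the table.

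Constraints on distributions also appear in fair clustering. Chierichetti et al.\ \cite{fairlets} used flows to split points of two colours into small balanced groups. Bera et al.\ \cite{bera} and Bercea et al.\ \cite{bercea} round fractional assignments with a constant additive error per colour and cluster. Such an error can destroy the privacy of a small group, so we need a separate argument for small groups. Bandyapadhyay et al.\ \cite{pairwise} use the observation that the components of the support of a fair fractional assignment are themselves fair, and so do we. Dai et al.\ \cite{dai} gave a logarithmic approximation for fair $k$-median under any constraint on a fixed number of colours. Our lower bounds show that suppression cost behaves differently from that objective.

Our reduction passes through a problem of partitioning a graph into dense pieces. Chuzhoy et al.\ \cite{chuzhoy} related other problems of this kind to densest subgraph. We need instances in which the whole edge set has a cheap partition. We obtain them by hiding one unknown dense subgraph among many that we plant ourselves.

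\subsection{Paper Organization}

Section~\ref{sec:pre} defines the problems and collects basic facts. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:tclose} gives the algorithm for $t$-closeness, and Section~\ref{sec:poly} gives the algorithm for polyhedral principles. Section~\ref{sec:conclu} lists open problems.

\section{Preliminaries}\label{sec:pre}

A table $\calT$ consists of $n$ rows, some of which may be identical. Each row $v$ has $m$ quasi-identifiers (QIs) and a sensitive attribute (SA) value $s(v)\in[K]=\{1,\ldots,K\}$. A \emph{group} is a non-empty set of rows. The \emph{histogram} $x(G)\in\mathbb{Z}_{\ge0}^K$ of a group $G$ counts its rows of each SA value, and its \emph{SA distribution} is $\prob(G)=x(G)/|G|$. For a histogram $x$ we write $|x|$ for the sum of its coordinates.

Let $\delta(G)$ be the number of QI columns that are not constant on $G$. The \emph{cost} of $G$ is $|G|\,\delta(G)$, and the cost of a partition is the sum of the costs of its groups. Let $\ham(v,w)$ be the number of QIs on which rows $v$ and $w$ differ. In any graph on the rows, the edge $vw$ has \emph{weight} $\ham(v,w)$.

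\begin{fact}\label{fact:tree}
\begin{enumerate}
\item[(a)] If $v,w\in G$, then $\ham(v,w)\le\delta(G)$.
\item[(b)] The weight of any connected graph whose vertex set contains $G$ is at least $\delta(G)$.
\item[(c)] The vertices of a connected graph of weight $\omega$ can be arranged, in polynomial time, in a path of weight at most $2\omega$.
\end{enumerate}
\end{fact}

Part (a) is immediate. For (b), each column that is not constant on $G$ changes along some edge. For (c), shortcut a walk around a spanning tree.

\begin{fact}[\cite{aggarwal}]\label{fact:forest}
For $k\le n$, one can find in polynomial time a spanning forest of the rows whose components have at least $k$ rows, and whose weight is at most the cost of any partition into groups of at least $k$ rows.
\end{fact}

To see this, start with no edges. While some component has fewer than $k$ rows, take its unique row with no outgoing edge. Direct an edge from it to one of its $k-1$ nearest other rows that lies outside the component. By Fact~\ref{fact:tree}(a), the edge leaving $v$ weighs at most $\delta(G)$ for any group $G\ni v$ of at least $k$ rows.

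\subsection{$t$-Closeness Principle}

The \emph{SA space} is a metric $d$ on $[K]$ with all distances at most 1. For distributions $X$ and $Y$ on $[K]$, the Earth-Mover Distance $\emd(X,Y)$ is the minimum of $\sum_{a,b}d(a,b)f(a,b)$ over all $f\ge0$ with marginals $X$ and $Y$. It satisfies the triangle inequality and is convex in each argument. A distribution $X$ is \emph{$t$-close} if $\emd(X,\prob(\calT))\le t$, and a group is $t$-close if its SA distribution is. A \emph{$t$-closeness partition} is a partition into $t$-close groups.

\begin{problem}
Given a table, an SA space and a threshold $t$, the \textsc{$t$-Closeness} problem asks for a $t$-closeness partition of minimum cost. This cost is denoted by $\opt_t$.
\end{problem}

The attribute is \emph{numerical} if the SA space is a subset of $[0,1]$ with the usual distance. This includes the ordered distance of \cite{tclose}. In Table~\ref{tab:1} the distance between two salaries is their difference divided by 50. In the \emph{equal-distance space}, distinct values are at distance 1, and the EMD is the total variation distance.

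We let $\Lambda\ge1$ be an upper bound on $\sum_{a<K}d(a,a+1)$. One can always take $\Lambda=K$. For a numerical attribute with the values in increasing order, one can take $\Lambda=1$.

\begin{fact}\label{fact:prefix}
If $\bigl|\sum_{b\le a}(X[b]-Y[b])\bigr|\le\theta$ for every $a\in[K]$, then $\emd(X,Y)\le\Lambda\theta$.
\end{fact}

Indeed, $X$ can be turned into $Y$ by moving at most $\theta$ mass between each pair of consecutive values.

\subsection{Convex Principles}

A \emph{convex principle} is a pair $(k,D)$, where $k\ge1$ is an integer and $D$ is a convex set of distributions on $[K]$. Here $K$, $k$ and $D$ are fixed and are not part of the input. A histogram $x$ is \emph{admissible} if $|x|\ge k$ and $x/|x|\in D$. A group is admissible if its histogram is.

\begin{problem}
Given an admissible table, the \textsc{$(k,D)$-Anonymization} problem asks for a partition into admissible groups of minimum cost.
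\end{problem}

Only the rational points of $D$ matter. We assume that there is at least one, and we always replace $D$ by the convex hull of its rational points. The principle is \emph{polyhedral} if the resulting set is a polytope. Its vertices are then rational.

Polyhedral principles include $k$-anonymity, the frequency form of $l$-diversity (no value has probability above $1/l$) for rational $l$, and closeness to a \emph{fixed} reference distribution when all parameters are rational. The \textsc{$t$-Closeness} problem itself is not a fixed principle, because its reference distribution varies with the table.

The following principles from \cite{ldiv} are convex but not polyhedral. In each case the rational points are dense in the set described, so it is enough to see that this set is not a polytope.
\begin{itemize}
\item \emph{Distinct $l$-diversity} asks for at least $l$ different values, where $2\le l\le K$. The set is not closed.
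\item \emph{Recursive $(c,l)$-diversity} asks that $r_1<c(r_l+\cdots+r_K)$, where $r_1\ge\cdots\ge r_K$ are the sorted probabilities and $l\ge2$. When non-empty, the set is a proper relatively open subset of the simplex, so it is not closed.
\item \emph{Entropy $l$-diversity} asks for entropy at least $\log l$. Let $K\ge3$ and $1<l<K$. The set has dimension at least 2, and its boundary meets the interior of the simplex. By strict concavity of entropy, that part of the boundary contains no segment.
\end{itemize}

An \emph{atom} is an admissible histogram that is not the sum of two admissible histograms. Every admissible histogram is a sum of atoms. Part (a) of the next lemma is a form of Gordan's lemma.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(a)] A convex principle is polyhedral if and only if it has finitely many atoms.
\item[(b)] If $h$ is an atom and $Nh$ is a sum of $r$ admissible histograms, then $r\le2KN$.
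\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that an atom $h$ equals $\sum_g y_g\,g$, where the $g$ are admissible and $y_g\ge0$. We claim that every $y_g<2$. If $y_g\ge2$, then $h-g$ is an integer vector, it is a nonnegative combination of admissible histograms, and $|h-g|\ge|g|\ge k$. By convexity it is admissible, so $h=g+(h-g)$ is not an atom.

(a) If $D$ is a polytope, fix for each vertex an admissible histogram with that distribution. Every atom is a nonnegative combination of these. By the claim, the atoms have bounded size. Conversely, each rational point of $D$ is the distribution of a sum of atoms. So if there are finitely many atoms, $D$ is the convex hull of their distributions.

(b) Maximize $\sum_g y_g$ subject to $\sum_g y_g\,g=h$ and $y\ge0$, where $g$ ranges over the given $r$ histograms. The optimum is finite and at least $r/N$. A basic optimal solution has at most $K$ non-zero coordinates, each smaller than 2.
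\end{proof}

\section{Hardness Results}\label{sec:hard}

Let $q$ be an integer and $\nu=q^4$. Write $\mathbb{G}(p)$ for the random graph on $\nu$ vertices with edge probability $p$. Write $\mathbb{G}(p,p')$ for the graph obtained by choosing a uniformly random set of $q$ vertices, and then using edge probability $p'$ inside that set and $p$ elsewhere. Two distributions are \emph{indistinguishable} if, for every family of circuits of size polynomial in $q$, the difference between the acceptance probabilities tends to 0 as $q\to\infty$.

\begin{hypothesis}[Planted clique]\label{hyp:pc}
For every constant $p\in(0,1)$, the distributions $\mathbb{G}(p)$ and $\mathbb{G}(p,1)$ are indistinguishable.
\end{hypothesis}

\begin{hypothesis}[Planted dense subgraph]\label{hyp:pds}
For $\mu=q^{-1/50}$, the distributions $\mathbb{G}(\mu^2)$ and $\mathbb{G}(\mu^2,\mu)$ are indistinguishable.
\end{hypothesis}

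The first is the planted clique conjecture \cite{jerrum,bbh} for cliques of size $\nu^{1/4}$, in its non-uniform form and for all constant densities. The second is a case of the conjectured hardness of the random planted model of Bhaskara et al.\ \cite{bhaskara}, again in non-uniform form. The planted graph has far fewer than $\sqrt{\nu}$ vertices, and its log-density $0.98$ is below the log-density $0.99$ of the host. See \cite{dmw} for evidence in this regime.

Keeping each edge with probability $\mu$ turns $\mathbb{G}(\mu)$ into $\mathbb{G}(\mu^2)$ and $\mathbb{G}(\mu,1)$ into $\mathbb{G}(\mu^2,\mu)$. So Hypothesis~\ref{hyp:pc} implies the statement of Hypothesis~\ref{hyp:pds} for every constant $\mu\in(0,1)$, and one reduction will serve for both.

We call a problem \emph{strongly inapproximable} if no polynomial-time algorithm achieves a constant ratio under Hypothesis~\ref{hyp:pc}, and none achieves ratio $n^c$ under Hypothesis~\ref{hyp:pds}. Here $c=10^{-4}$, which we have not optimized.

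\begin{theorem}\label{thm:hard}
The following problems are strongly inapproximable, even when all QIs are binary.
\begin{enumerate}
\item[(a)] \textsc{$(k,D)$-Anonymization}, for every convex principle that is not polyhedral.
\item[(b)] \textsc{$t$-Closeness} with two SA values at distance 1, for every rational constant $t\in[0,1)$, even if the output only has to be a $(t+1/n)$-closeness partition.
\item[(c)] \textsc{$t$-Closeness} in the equal-distance space, for all constants $0\le t\le t'<1$, even if the output only has to be a $t'$-closeness partition.
\end{enumerate}
\end{theorem}

In each case, the only property of the output that we use is that it has few groups. For a histogram $h$, a \emph{$(\rho,h)$-partitioner} is a procedure that takes a table with binary QIs and histogram $Nh$, and returns a partition such that
\begin{itemize}
\item it has at most $\rho N$ groups, and
\item its cost is at most $\rho$ times that of any partition into groups of histogram $h$.
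\end{itemize}

\begin{lemma}\label{lem:reduction}
Let $\rho\ge1$, $q^{-1/100}\le\lambda\le10^{-7}\rho^{-5}$, $\mu=\lambda^2$ and $\sigma=\mu q^2$. Let $h$ be a histogram with $h_1\ge\sigma$ and $|h|\le\rho\sigma$. There is a randomized polynomial-time test that calls a $(\rho,h)$-partitioner at most once, on a table with at most $q^8$ rows and $q^4$ QIs. As $q\to\infty$, it accepts $\mathbb{G}(\mu^2)$ with probability $o(1)$, and it accepts $\mathbb{G}(\mu^2,\mu)$ with probability at least $0.1-o(1)$.
\end{lemma}
\begin{proof}
Assume that $q$ is large, and put
\[
R=\lceil\lambda q^6\rceil,\qquad N=2R,\qquad M=70\rho^2 .
\]
Then $M\le1/\lambda\le q^{0.01}$. Call a vertex set $U$ \emph{small} if $|U|\le Mq$. There are at most $q^{5Mq}$ small sets. We write $e_F(U)$ for the number of edges of a graph $F$ inside $U$. A \emph{piece} is obtained by choosing a uniformly random set of $q$ vertices and joining each pair in it independently with probability $\mu/(1+\mu)$.

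\medskip
\noindent\textbf{The test.}
Given a graph $F$, add $R-1$ independent pieces to it, and call the resulting simple graph $\Gamma$. Reject if $\Gamma$ has more than $Nh_1$ edges. Otherwise build a table with one QI for each vertex. Each edge of $\Gamma$ gives an \emph{edge row}, which has 1 at its two endpoints, 0 elsewhere, and SA value 1. Add \emph{blank rows}, whose QIs are all 0, with SA values chosen to make the histogram $Nh$. List the rows in lexicographic order, so that the table depends only on $\Gamma$. It has $N|h|\le q^8$ rows.

Call the partitioner. The \emph{span} of a group is the set of endpoints of its edge rows. Accept if some returned group has a small span $U$ with
\begin{equation}\label{eq:test}
e_F(U)>\mu^2\binom{|U|}{2}+q^{7/4}.
\end{equation}

In a graph with independent edges, Hoeffding's inequality shows that the number of edges inside a given small set differs from its mean by more than $q^{7/4}$ with probability at most $2\exp(-q^{1.48})$. By a union bound, the test accepts $\mathbb{G}(\mu^2)$ with probability $o(1)$.

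Now let $F\sim\mathbb{G}(\mu^2,\mu)$. Since $1-(1-\mu^2)/(1+\mu)=\mu$, we may write $F=F_0\cup F_1$, where $F_0\sim\mathbb{G}(\mu^2)$ and $F_1$ is an independent piece. Thus $\Gamma=F_0\cup F_1\cup\cdots\cup F_R$ for independent pieces $F_1,\ldots,F_R$. Let $Q_i$ be the vertex set chosen for $F_i$.

\medskip
\noindent\textbf{Typical properties.}
We claim that all of the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(P1)] Each piece has at most $\sigma$ edges, $F_0$ has at most $\mu^2\nu^2$ edges, and $\Gamma$ has at least $0.4R\sigma$ edges.
\item[(P2)] For every small $U$, we have $e_{F_0}(U)\le\mu^2\binom{|U|}{2}+q^{7/4}$ and
\[
e_F(U)\ge\mu^2\binom{|U|}{2}+(\mu-\mu^2)\binom{|U\cap Q_1|}{2}-q^{7/4}.
\]
\item[(P3)] For every small $U$, at most $2\lambda M^2\sigma$ pieces have an edge inside $U$.
\item[(P4)] For every small $U$, the sum of $|U\cap Q_i|$ over all $i$ with $|U\cap Q_i|\ge7$ is at most $6Mq$.
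\end{enumerate}

The two upper bounds in (P1) are at least twice the means, and follow from the Chernoff bound. A piece contains a given pair with probability
\[
\pi=\frac{\mu}{1+\mu}\binom q2\Big/\binom\nu2\le\mu q^{-6}.
\]
So the union of the pieces has at least $\binom\nu2R\pi(1-R\pi/2)\ge0.45R\sigma$ edges in expectation. Changing one piece changes this number by at most $q^2$. By McDiarmid's inequality, it is below $0.4R\sigma$ with probability $\exp(-\Omega(R\mu^2))=o(1)$.

Property (P2) follows from the Hoeffding bound above, after conditioning on $Q_1$.

For (P3), fix a small $U$. The expected number of pieces with an edge inside $U$ is at most $R\binom{|U|}{2}\pi\le\lambda M^2\sigma$. By the Chernoff bound, (P3) fails for $U$ with probability at most $\exp(-\lambda M^2\sigma/3)$. Since $\lambda\sigma\ge q^{1.97}$, the union bound applies.

For (P4), fix a small $U$. Let $Y_i=|U\cap Q_i|$ if this number is at least 7, and $Y_i=0$ otherwise. We have $\Pr[|U\cap Q_i|\ge j]\le\binom qj(|U|/\nu)^j\le(M/q^2)^j$, and hence
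\[
\mathbb{E}\bigl[q^{Y_i}\bigr]\le1+\sum_{j\ge7}(M/q)^j\le1+2(M/q)^7 .
\]
As $R\le q^6$, independence gives $\mathbb{E}[q^{\sum_iY_i}]\le\exp(2M^7/q)\le2$. So (P4) fails for $U$ with probability at most $2q^{-6Mq}$, and the union bound applies again. This proves the claim. In the next two steps we assume (P1)--(P4).

\medskip
\noindent\textbf{A cheap partition exists.}
Split the vertices into parts of size $\lceil q/\lambda\rceil$, the last part possibly smaller. There are at most $\lambda^2q^6$ unordered pairs of parts, where a part may be paired with itself. For each pair, split the edges of $F_0$ between the two parts into batches of $h_1$ edges, the last batch possibly smaller. The number of batches is at most
\[
\mu^2\nu^2/\sigma+\lambda^2q^6=2\lambda^2q^6\le2\lambda R,
\]
and each batch touches at most $3q/\lambda$ vertices.

Assign each edge of $\Gamma$ to one piece or batch that contains it. This gives at most $N$ sets of at most $h_1$ edge rows. In particular, the test does not reject at the start. Add empty sets until there are $N$ sets, and complete each to histogram $h$ with blank rows. The resulting partition costs at most
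\[
|h|\,(Rq+2\lambda R\cdot3q/\lambda)\le7\rho\sigma Rq .
\]
Hence the returned partition costs at most $7\rho^2\sigma Rq$.

\medskip
\noindent\textbf{The returned partition locates many pieces.}
A group $G$ with span $U$ has $\delta(G)\ge|U|-2$, since at most two columns are identically 1 on it. If $U$ is not small, each row of $G$ therefore costs at least $Mq/2$. There are at most $14\rho^2\sigma R/M=0.2R\sigma$ such rows. By (P1), at least $0.2R\sigma$ edge rows lie in groups with a small span.

Say that $U$ \emph{captures} the index $i$ if $|U\cap Q_i|\ge\lambda^3q$. For a small $U$, we count the edges of $\Gamma$ inside $U$ that belong to no piece captured by $U$.
\begin{itemize}
\item By (P2), $F_0$ contributes at most $\mu^2M^2q^2/2+q^{7/4}\le\lambda M^2\sigma$ edges.
\item By (P3), the pieces with $|U\cap Q_i|\le6$ contribute at most $15\cdot2\lambda M^2\sigma$ edges.
\item By (P4), the pieces with $7\le|U\cap Q_i|<\lambda^3q$ contribute at most $(\lambda^3q/2)\cdot6Mq=3\lambda M\sigma$ edges.
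\end{itemize}
The total is at most $34\lambda M^2\sigma$. There are at most $2\rho R$ groups, so over all small spans these edges number at most $68\rho\lambda M^2R\sigma\le0.1R\sigma$.

Call $i$ \emph{found} if some small span of a returned group captures it. We have shown that at least $0.1R\sigma$ edges belong to pieces whose index is found. Each piece has at most $\sigma$ edges, so at least $0.1R$ indices are found.

\medskip
\noindent\textbf{Symmetry.}
The expected number of found indices is therefore at least $(0.1-o(1))R$. The pairs $(Q_i,F_i)$ are independent and identically distributed, and the partitioner sees only the union $\Gamma$. So all indices are equally likely to be found, and index 1 is found with probability at least $0.1-o(1)$. If a small span $U$ captures index 1, then
\[
(\mu-\mu^2)\binom{|U\cap Q_1|}{2}\ge\lambda^8q^2/4\ge q^{1.92}/4>2q^{7/4}.
\]
Together with (P2) this gives (\ref{eq:test}), and the test accepts.
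\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For each problem we will give a constant $A$ and arbitrarily large histograms $h$ with $|h|\le Ah_1$. We will show that, for $\rho\ge2A$, an algorithm of ratio at most $\rho$ acts as a $(\rho,h)$-partitioner on the tables of Lemma~\ref{lem:reduction}. The algorithm will be run on tables with at most $q^9$ rows.

This suffices. Against a constant ratio, take $\rho\ge2A$ to be a constant at least that ratio, and put $\lambda=10^{-7}\rho^{-5}$. Against the ratio $n^c$, take $\lambda=q^{-1/100}$ and $\rho=q^{1/600}\ge(q^9)^c$. In both cases, given $h$, let $q$ be the largest integer with $\sigma=\lambda^2q^2\le h_1$. For large $h$ we have $|h|\le2A\sigma\le\rho\sigma$, and all conditions of Lemma~\ref{lem:reduction} hold. Building $h$ into the test gives polynomial-size circuits with advantage $0.1-o(1)$ for infinitely many $q$. This contradicts the respective hypothesis.

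\medskip
(a) By Lemma~\ref{lem:atoms}(a) there are arbitrarily large atoms $h$. Rename the SA values so that $h_1$ is the largest coordinate. A table of histogram $Nh$ is admissible, and each partition into groups of histogram $h$ is feasible. By Lemma~\ref{lem:atoms}(b), each feasible partition has at most $2KN$ groups. So $A=2K$ works.

\medskip
(b) Let $h=(b-1,1)$ for a large integer $b$, and let $A=2$. Fix an integer $T\ge2$ such that $tT$ is an integer and $tT/(T-1)<1$. Given a table of $Nb$ \emph{old} rows, add $(T-1)Nb$ \emph{new} rows. Give SA value 2 to exactly $tTNb+(T-1)N$ of the new rows, which is possible for large $b$. Add $q^{13}$ QI columns that are 0 on the old rows, and set every QI of every new row to 1.

In the whole table the fraction of value 2 is $t+1/b$. Among the new rows it is larger by $t/(T-1)\le t$, so these rows form a $t$-close group of cost 0. Groups of histogram $h$ are $t$-close as well. Hence $\opt_t$ is at most the cost of any partition of the old rows into groups of histogram $h$, which is at most $q^{12}$.

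The output then costs at most $\rho q^{12}<q^{13}$, so none of its groups mixes old and new rows. Since $1/n<1/b$, each $(t+1/n)$-close group contains a row of value 2. The old rows are thus divided into at most $N$ groups, as required.

\medskip
(c) Fix an integer $A\ge2/(1-t')$. Let $h=(b,1,\ldots,1)$, with $(A-1)b$ coordinates equal to 1, and call the corresponding values \emph{rare}. In a table of histogram $Nh$, groups of histogram $h$ are $0$-close. As in the reduction from $k$-anonymity in \cite{ly}, the rare values force groups to be large. A group that contains $r$ different rare values is at distance at least $((A-1)b-r)/(Ab)$ from the table. If it is $t'$-close, then $r\ge(A(1-t')-1)b\ge b$. The table has $AbN$ rows, so the output has at most $AN$ groups.
\end{proof}

\section{Approximation Algorithm for $t$-Closeness}\label{sec:tclose}

We now show that a small slack in the threshold removes the dependence on $n$ and $m$. In this section the SA space and the numbers $t$, $\epsilon$ and $k\le n$ are all part of the input.

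\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $L=\lceil2\Lambda/\epsilon\rceil$. Let $\opt$ be the minimum cost of a $t$-closeness partition into groups of at least $k$ rows. In time polynomial in the input size, one can find a $(t+\epsilon)$-closeness partition into groups of at least $k$ rows whose cost is at most
\[
2\max\{k,L\}\,(2L+3)\cdot\opt .
\]
In particular, for a numerical attribute and $k=1$, the cost is $O(1/\epsilon^2)\cdot\opt_t$.
\end{theorem}

The algorithm rounds a linear program twice. The first rounding produces a light graph in which every component, however small, is nearly $t$-close. The second splits the large components into groups that are big enough to absorb the rounding error. Both use the next lemma, a standard flow rounding along a sorted order, in the spirit of Shmoys and Tardos \cite{st}.

\begin{lemma}\label{lem:round}
Let $Z=(Z_{iw})$ be a nonnegative rational matrix, indexed by $i$ in a finite set $I$ and by $w\in\calT$. Suppose that all sums $\sum_wZ_{iw}$ and $\sum_iZ_{iw}$ are integers, and let $c_{iw}\ge0$ be costs. In polynomial time one can find a nonnegative integer matrix $Z'$ with the same sums, such that $Z'_{iw}=0$ whenever $Z_{iw}=0$, $\sum c_{iw}Z'_{iw}\le\sum c_{iw}Z_{iw}$, and
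\[
\Bigl|\sum_{w:\,s(w)\le a}(Z'_{iw}-Z_{iw})\Bigr|\le1\qquad\text{for all }i\in I,\ a\in[K].
\]
\end{lemma}
\begin{proof}
Build a network with a node of supply $\sum_iZ_{iw}$ for each $w$, and a node $(i,a)$ for each $i\in I$ and $a\in[K]$. The node $(i,K)$ has demand $\sum_wZ_{iw}$. If $Z_{iw}>0$, add an arc of cost $c_{iw}$ from $w$ to $(i,s(w))$. For $a<K$, add an arc of cost 0 from $(i,a)$ to $(i,a+1)$, whose flow must lie between the floor and the ceiling of $\sum_{w:\,s(w)\le a}Z_{iw}$.

The matrix $Z$ defines a feasible flow, and all supplies, demands and bounds are integers. An integral minimum-cost flow gives $Z'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be a doubly stochastic matrix indexed by $\calT\times\calT$. For each $v$, let $\prob_A(v)$ be the distribution that gives mass $\sum_{w:\,s(w)=a}A_{vw}$ to the value $a$. Put $\ham(A)=\sum_{v,w}A_{vw}\ham(v,w)$.

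\medskip
\noindent\textbf{Step 1: the relaxation.}
Find a doubly stochastic $A$ that minimizes $\ham(A)$ subject to every $\prob_A(v)$ being $t$-close. This is a linear program of polynomial size, with one set of transportation variables for each $v$.

An optimal partition gives a feasible solution: set $A_{vw}=1/|G|$ if $v$ and $w$ lie in the same group $G$, and $A_{vw}=0$ otherwise. By Fact~\ref{fact:tree}(a), the optimal $A$ has $\ham(A)\le\opt$.

\medskip
\noindent\textbf{Step 2: a light graph with close components.}
Apply Lemma~\ref{lem:round} to $LA$ with costs $\ham(v,w)$, and divide the result by $L$. We get a doubly stochastic matrix $A'$ with $\ham(A')\le\opt$, whose positive entries are at least $1/L$. By Fact~\ref{fact:prefix},
\[
\emd(\prob_{A'}(v),\prob_A(v))\le\Lambda/L\le\epsilon/2 .
\]
So every $\prob_{A'}(v)$ is $(t+\epsilon/2)$-close.

Form a graph on the rows by joining $v$ and $w$ whenever $A'_{vw}>0$. These edges weigh at most $L\cdot\ham(A')\le L\cdot\opt$ in total. Add the forest of Fact~\ref{fact:forest}. The graph now weighs at most $(L+1)\opt$, and each component has at least $k$ rows.

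For a component $C$, the restriction of $A'$ to $C\times C$ is doubly stochastic. Hence
\[
\prob(C)=\frac1{|C|}\sum_{v\in C}\prob_{A'}(v),
\]
and $C$ is $(t+\epsilon/2)$-close by convexity.

\medskip
\noindent\textbf{Step 3: forming the groups.}
Let $B=\max\{k,L\}$. Arrange each component in a path by Fact~\ref{fact:tree}(c). The paths weigh at most $2(L+1)\opt$ in total. A component with fewer than $B$ rows is declared a single \emph{block}. Every other path is cut into blocks of consecutive rows, each with at least $B$ and fewer than $2B$ rows.

A block cut from a longer path need not be close to the table, so we use the blocks only as places at which groups are assembled. For a block $\beta$ and a row $w$, put
\[
Z_{\beta w}=\sum_{v\in\beta}A'_{vw},\qquad c_{\beta w}=\min_{v\in\beta}\ham(v,w).
\]
Then $\sum_wZ_{\beta w}=|\beta|$, $\sum_\beta Z_{\beta w}=1$, and $\sum c_{\beta w}Z_{\beta w}\le\ham(A')\le\opt$. Lemma~\ref{lem:round} assigns each row to one block. Let $G_\beta$ be the set of rows assigned to $\beta$, so that $|G_\beta|=|\beta|\ge k$. The algorithm outputs the groups $G_\beta$.

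\medskip
\noindent\textbf{Closeness.}
The rounding creates no new positive entries, so each row is assigned within its own component. If $|\beta|<B$, then $G_\beta$ is therefore a whole component, and it is $(t+\epsilon/2)$-close by Step 2.

If $|\beta|\ge B$, let $X=\frac1{|\beta|}\sum_{v\in\beta}\prob_{A'}(v)$, which is $(t+\epsilon/2)$-close by convexity. The prefix sums of $\prob(G_\beta)$ and $X$ differ by at most $1/|\beta|\le1/L$. By Fact~\ref{fact:prefix}, $G_\beta$ is $(t+\epsilon)$-close.

\medskip
\noindent\textbf{Cost.}
Take the subpath on $\beta$, and join each $w\in G_\beta$ to its nearest row in $\beta$. This graph is connected and contains $G_\beta$. By Fact~\ref{fact:tree}(b),
\[
\sum_\beta\delta(G_\beta)\le2(L+1)\opt+\sum_\beta\sum_{w\in G_\beta}c_{\beta w}\le(2L+3)\opt .
\]
Each group has fewer than $2B$ rows, and the theorem follows.
\end{proof}

For a general SA space, only its size at scale $\epsilon$ matters.

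\begin{corollary}\label{cor:net}
Suppose we are given $K'$ SA values such that every SA value is within $\epsilon/5$ of one of them. Then a $(t+\epsilon)$-closeness partition of cost $O((K'/\epsilon)^2)\cdot\opt_t$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Replace each SA value by the nearest given one. This moves every distribution by at most $\epsilon/5$, so it changes the distance between any group and the table by at most $2\epsilon/5$. Apply Theorem~\ref{thm:main} with threshold $t+2\epsilon/5$, slack $\epsilon/5$, $k=1$ and $\Lambda=K'$.
\end{proof}

Under Hypothesis~\ref{hyp:pds}, these bounds have the right form. Taking $\epsilon=1/n$ in Theorem~\ref{thm:hard}(b) rules out the ratio $(1/\epsilon)^c$ in time polynomial in $n$, $m$ and $1/\epsilon$, already for two SA values. Since $K\le n$ in the instances of Theorem~\ref{thm:hard}(c), that part rules out the ratio $K^c$, already for constant $\epsilon$.

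The optimum cannot drop sharply at many thresholds. This lets us remove the slack for most of them.

\begin{corollary}\label{cor:most}
There is a polynomial-time algorithm that, given a table, an SA space, $t$ and $\eta\in(0,1)$, always returns a $t$-closeness partition. For every table and SA space, its cost is
\[
O\bigl(\Lambda^2\log^2(2nm)/\eta^2\bigr)\cdot\opt_t
\]
for all $t\in[0,1]$ outside a finite union of intervals of total length at most $\eta$.
\end{corollary}
\begin{proof}
Let $\epsilon=\eta/\lceil\log_2(nm)+2\rceil$. If $t<\epsilon$, return the whole table as one group. Otherwise apply Theorem~\ref{thm:main} with threshold $t-\epsilon$, slack $\epsilon$ and $k=1$. The stated bound holds unless $t<\epsilon$ or $\opt_{t-\epsilon}>2\opt_t$.

The function $t\mapsto\opt_t$ is non-increasing and takes integer values in $[0,nm]$. So the exceptional set is a finite union of intervals. Moreover, in any arithmetic progression with difference $\epsilon$, at most $\log_2(nm)+1$ terms satisfy $\opt_{t-\epsilon}>2\opt_t$. Integrating over the offset of the progression, the exceptional set has length at most $\epsilon(\log_2(nm)+2)\le\eta$.
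\end{proof}

\section{Approximation Algorithm for Polyhedral Principles}\label{sec:poly}

This section proves the converse of Theorem~\ref{thm:hard}(a). No slack is allowed here.

\begin{theorem}\label{thm:poly}
For every polyhedral principle, \textsc{$(k,D)$-Anonymization} can be approximated within a constant factor in polynomial time.
\end{theorem}

The constants in this section depend only on the principle. Write the cone generated by $D$ as
\[
\{x\in\mathbb{R}^K:\ w_j\cdot x\ge0\text{ for }j=1,\ldots,J\},
\]
where the $w_j$ are integer vectors with entries of absolute value at most $W$. Let $\calH$ be the set of atoms, which is finite by Lemma~\ref{lem:atoms}, and let $B$ be the largest size of an atom. The atoms generate this cone. By Farkas' lemma, the set
\[
D^*=\{\phi\in\mathbb{R}^K:\ \phi\cdot h\ge0\text{ for all }h\in\calH\}
\]
consists of the nonnegative combinations of the $w_j$.

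We satisfy each inequality separately by a matching, and then combine the matchings. The combination rests on a known property of polyhedral cones (cf.\ \cite{ww}), whose short proof we include.

\begin{lemma}\label{lem:lipschitz}
There are a constant $\kappa$ and functions $\alpha_1,\ldots,\alpha_J:D^*\to\mathbb{R}_{\ge0}$ such that, for all $\phi,\phi'\in D^*$ and all $j$,
\[
\phi=\sum_j\alpha_j(\phi)w_j\qquad\text{and}\qquad|\alpha_j(\phi)-\alpha_j(\phi')|\le\kappa\|\phi-\phi'\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\alpha(\phi)$ be the lexicographically smallest nonnegative solution of $\sum_j\alpha_jw_j=\phi$. Then $\alpha_j(\phi)$ is the optimum of a feasible and bounded linear program with a fixed matrix, a fixed objective, and right-hand side $(\phi,\alpha_1(\phi),\ldots,\alpha_{j-1}(\phi))$. By duality, such an optimum is the maximum of finitely many fixed linear functions of the right-hand side. The lemma follows by induction on $j$.
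\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\opt$ be the optimal cost.

\medskip
\noindent\textbf{Step 1: one matching for each inequality.}
For each $j$, give every row $v$ exactly $|w_j[s(v)]|$ \emph{tokens}, which carry the sign of $w_j[s(v)]$. Compute a minimum-weight matching $M_j$ of all negative tokens to distinct positive tokens. The weight of a pair is the Hamming distance between its rows.

Each group of an optimal partition has at least as many positive tokens as negative ones. Matching inside these groups shows that $M_j$ exists and weighs at most $W\cdot\opt$.

View the matchings as edges between rows, and add the forest of Fact~\ref{fact:forest}. This graph weighs at most $(JW+1)\opt$. Each component $C$ has at least $k$ rows. All its negative tokens are matched inside it, so $w_j\cdot x(C)\ge0$ for every $j$. Thus $C$ is admissible.

Let $\omega(C)$ be the total weight of the matchings inside $C$. Let $\tau(C)$ be the weight of the path through $C$ given by Fact~\ref{fact:tree}(c). Then $\sum_C(\omega(C)+\tau(C))=O(\opt)$. It remains to partition each $C$ at cost $O(\omega(C)+\tau(C))$.

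\medskip
\noindent\textbf{Step 2: a fractional partition inside a component.}
Solve the following linear program, where $u$ and $v$ range over $C$. The variable $y_{uh}$ is the number of groups of histogram $h\in\calH$ assembled at $u$, and $f_{vu}$ is the fraction of row $v$ sent to $u$.
\begin{align*}
\text{Minimize}\quad&\sum_{v,u}\ham(v,u)f_{vu}\\
\text{subject to}\quad&\sum_uf_{vu}=1&&\text{for all }v,\\
&\sum_{v:\,s(v)=a}f_{vu}=\sum_{h\in\calH}h_a\,y_{uh}&&\text{for all }u\text{ and }a\in[K],\\
&f,y\ge0 .
\end{align*}
It is feasible, because $x(C)$ is a sum of atoms. We claim that its optimum is at most $\kappa\,\omega(C)$.

The dual maximizes $\sum_vz_v$ over real numbers $z_v$ and vectors $\phi_u\in D^*$, subject to
\[
z_v+\phi_u[s(v)]\le\ham(v,u)\qquad\text{for all }u,v.
\]
Given a dual solution, define $\psi_v[a]=\max_u(\phi_u[a]-\ham(v,u))$. Then $z_v\le-\psi_v[s(v)]$, and the triangle inequality gives $\|\psi_v-\psi_{v'}\|_\infty\le\ham(v,v')$. Also $\psi_v\ge\phi_v$ in every coordinate. Since atoms are nonnegative, this implies $\psi_v\in D^*$. By Lemma~\ref{lem:lipschitz},
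\[
\sum_vz_v\le\sum_j\Bigl(-\sum_v\alpha_j(\psi_v)\,w_j[s(v)]\Bigr).
\]
In the $j$-th bracket, a negative token of $v$ contributes $\alpha_j(\psi_v)$ and a positive token contributes $-\alpha_j(\psi_v)$. A pair of $M_j$ joining $v$ and $v'$ therefore contributes at most $\kappa\,\ham(v,v')$. The unmatched tokens are positive and contribute at most 0. Hence $\sum_vz_v\le\kappa\,\omega(C)$, which proves the claim.

\medskip
\noindent\textbf{Step 3: rounding the numbers of groups.}
Let $(f,y)$ be optimal and put $Y_h=\sum_uy_{uh}$, so that $\sum_hY_hh=x(C)$. Take $\lfloor Y_h\rfloor$ copies of each atom $h$, and discard one atom from this collection if it is non-empty. Let $x'$ be $x(C)$ minus the sum of the remaining atoms.

The vector $x'$ is integral and is a nonnegative combination of atoms. It either equals $x(C)$ or is at least as large as the discarded atom, so $|x'|\ge k$. Thus $x'$ is admissible. Also $|x'|\le\Delta$, where $\Delta=B(|\calH|+1)\ge2$. Write $x'$ as a sum of atoms and add them to the collection. We obtain integers $Z_h\ge0$ with
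\[
\sum_hZ_hh=x(C)\qquad\text{and}\qquad|Z_h-Y_h|\le\Delta\quad\text{for all }h.
\]

\medskip
\noindent\textbf{Step 4: placing and filling the groups.}
Let $v_1,\ldots,v_r$ be the path through $C$, and put $Y_h(i)=\sum_{i'\le i}y_{v_{i'}h}$. Define
\[
Z_h(i)=\min\{\lfloor Y_h(i)\rfloor,Z_h\}\quad\text{for }0\le i<r,\qquad Z_h(r)=Z_h .
\]
This sequence is non-decreasing, and $|Z_h(i)-Y_h(i)|\le\Delta$ for all $i$. Open $Z_h(i)-Z_h(i-1)$ groups of histogram $h$ at $v_i$. Each has $h_a$ slots for rows of value $a$. Fill the slots by a minimum-weight perfect matching, where the weight is the Hamming distance from the row to the place of the slot. All resulting groups are admissible.

To bound the weight, first move the rows fractionally according to $f$. Then, for each SA value, move the mass along the path to the slots. The total mass that crosses the edge $v_iv_{i+1}$ is at most
\[
\sum_h|h|\cdot|Z_h(i)-Y_h(i)|\le B|\calH|\Delta .
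\]
By the triangle inequality and the integrality of bipartite matching, the matching weighs at most $\kappa\,\omega(C)+B|\calH|\Delta\,\tau(C)$.

The matching edges of a group form a star, and each group has at most $B$ rows. By Fact~\ref{fact:tree}(b), the partition of $C$ costs at most $B$ times the weight of the matching. This is $O(\omega(C)+\tau(C))$, as required.
\end{proof}

Theorems~\ref{thm:hard}(a) and \ref{thm:poly} together give the classification.

\begin{corollary}\label{cor:dichotomy}
Let $(k,D)$ be a convex principle. Under Hypothesis~\ref{hyp:pc}, \textsc{$(k,D)$-Anonymization} has a polynomial-time constant-factor approximation if and only if the principle is polyhedral. Under Hypothesis~\ref{hyp:pds}, it has either a constant-factor approximation or no $n^c$-approximation.
\end{corollary}

\section{Conclusions}\label{sec:conclu}

We gave an approximation algorithm for $t$-closeness whose ratio depends only on the slack in the threshold and on the SA space, and showed under planted subgraph hypotheses that both dependences are needed. Among fixed convex principles, the polyhedral ones are exactly those that allow a constant ratio without slack.

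Three questions remain. The first is the true exponent of $1/\epsilon$ for numerical attributes, which our results place between a small constant and 2. An exponent of 1 would improve Corollary~\ref{cor:most} to a logarithmic ratio. The second is whether Theorem~\ref{thm:hard} follows from a worst-case assumption. The third is how the best constant in Theorem~\ref{thm:poly} depends on the polytope, since the constant given by our proof can be large.

\begin{thebibliography}{99}

\bibitem{aggarwal} G.~Aggarwal, T.~Feder, K.~Kenthapadi, R.~Motwani, R.~Panigrahy, D.~Thomas, and A.~Zhu. Anonymizing tables. In \emph{ICDT}, 2005.

\bibitem{pairwise} S.~Bandyapadhyay, E.~Chlamt\'a\v{c}, Z.~Friggstad, M.~Jamshidian, Y.~Makarychev, and A.~Vakilian. A polynomial-time approximation for pairwise fair $k$-median clustering. arXiv:2405.10378.

\bibitem{bera} S.~K. Bera, D.~Chakrabarty, N.~Flores, and M.~Negahbani. Fair algorithms for clustering. In \emph{NeurIPS}, 2019.

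\bibitem{bercea} I.~O. Bercea, M.~Gro{\ss}, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt, and M.~Schmidt. On the cost of essentially fair clusterings. In \emph{APPROX}, 2019.

\bibitem{bhaskara} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In \emph{STOC}, 2010.

\bibitem{bw} J.~Blocki and R.~Williams. Resolving the complexity of some data privacy problems. In \emph{ICALP}, 2010.

\bibitem{bbh} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem{sabre} J.~Cao, P.~Karras, P.~Kalnis, and K.-L. Tan. SABRE: a sensitive attribute bucketization and redistribution framework for $t$-closeness. \emph{VLDB Journal}, 20, 2011.

\bibitem{fairlets} F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NIPS}, 2017.

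\bibitem{chuzhoy} J.~Chuzhoy, M.~Dalirrooyfard, V.~Grinberg, and Z.~Tan. A new conjecture on hardness of low-degree 2-CSP's with implications to hardness of densest $k$-subgraph and other problems. In \emph{ITCS}, 2023.

\bibitem{dai} Z.~Dai, Y.~Makarychev, and A.~Vakilian. Fair representation clustering with several protected classes. arXiv:2202.01391.

\bibitem{dmw} A.~Dhawan, C.~Mao, and A.~S. Wein. Detection of dense subhypergraphs by low-degree polynomials. \emph{Random Structures \& Algorithms}, 2025.

\bibitem{dondi} R.~Dondi, G.~Mauri, and I.~Zoppis. The $l$-diversity problem: tractability and approximability. \emph{Theoretical Computer Science}, 511, 2013.

\bibitem{jerrum} M.~Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures \& Algorithms}, 3, 1992.

\bibitem{tclose} N.~Li, T.~Li, and S.~Venkatasubramanian. $t$-Closeness: privacy beyond $k$-anonymity and $l$-diversity. In \emph{ICDE}, 2007.

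\bibitem{ly} H.~Liang and H.~Yuan. On the complexity of $t$-closeness anonymization and related problems. In \emph{DASFAA}, 2013. arXiv:1301.1751.

\bibitem{ldiv} A.~Machanavajjhala, D.~Kifer, J.~Gehrke, and M.~Venkitasubramaniam. $l$-Diversity: privacy beyond $k$-anonymity. \emph{ACM TKDD}, 1, 2007.

\bibitem{mw} A.~Meyerson and R.~Williams. On the complexity of optimal $k$-anonymity. In \emph{PODS}, 2004.

\bibitem{park} H.~Park and K.~Shim. Approximate algorithms for $k$-anonymity. In \emph{SIGMOD}, 2007.

\bibitem{samarati} P.~Samarati. Protecting respondents' identities in microdata release. \emph{IEEE TKDE}, 13, 2001.

\bibitem{st} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.

\bibitem{soria} J.~Soria-Comas, J.~Domingo-Ferrer, D.~S\'anchez, and S.~Mart\'{\i}nez. $t$-Closeness through microaggregation: strict privacy with enhanced utility preservation. \emph{IEEE TKDE}, 27, 2015.

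\bibitem{sweeney} L.~Sweeney. $k$-Anonymity: a model for protecting privacy. \emph{International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems}, 10, 2002.

\bibitem{ww} D.~W. Walkup and R.~J.-B. Wets. Lifting projections of convex polyhedra. \emph{Pacific Journal of Mathematics}, 28, 1969.

\bibitem{xiao} X.~Xiao, K.~Yi, and Y.~Tao. The hardness and approximation algorithms for $l$-diversity. In \emph{EDBT}, 2010.

\end{thebibliography}

\end{document}
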